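\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\qfbapa}{\textsf{QFBAPA}}
\newcommand{\parikh}{\textsf{Parikh}}
\newcommand{\perm}{\mathrm{perm}}

\begin{document}

\title{Trading Set Variables for Cardinalities\\ in Symbolic Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To combine a symbolic finite automaton with cardinality constraints, one can replace it by an existential formula about sets of positions and their cardinalities. We determine how many cardinalities the formula needs if it is to be correct under every added constraint. For $m$ guards and $t$ auxiliary set variables, where $2^t\le m$, the worst-case number is $\Theta(2^t\,2^{m/2^t})$. Hence $\log m-\log\log m-O(1)$ variables are necessary and sufficient for polynomial size. For general existential formulae, each further set variable can save exponentially many cardinalities. If the formula for an automaton may also accept words in which a fixed fraction of the letters is wrong, then $\log\log m+O(1)$ variables suffice for polynomially many cardinalities.
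\end{abstract}

\section{Introduction}
\label{section:intro}

Symbolic finite automata (SFAs) read words over a large or infinite alphabet. Their transitions carry predicates, called guards, in place of letters \cite{dv}. Applications to strings and arrays often add conditions on how many letters of the word satisfy given predicates \cite{hjl,raya}. Such conditions can be written in $\qfbapa$, the quantifier-free logic of sets with cardinalities \cite{kr}.

Raya \cite{raya} decides the satisfiability of SFAs under these conditions by the combination method of Wies, Piskac and Kun\v{c}ak \cite{wpk}: he replaces the automaton by a formula on sets of positions that does not mention their order. This formula is small, but it quantifies existentially over a partition of the positions, with one set variable for each of the $m$ guards. The partition records which guard reads a letter that satisfies several. Raya remarks, without proof, that doing without it would take exponentially many cardinalities \cite[Example~7]{raya}.

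Quantifier elimination \cite{knr} does remove the partition, by counting all $2^m$ Venn regions of the guards. Hague, Je\.{z} and Lin \cite{hjl} obtain a formula of polynomial size by quantifying over letters instead, but their formula is built for a list of counted predicates that is fixed in advance. We know of no earlier lower bound on the number of cardinalities. Since every set variable doubles the number of Venn regions that a solver may have to consider, it is natural to ask \emph{how many partition variables are really needed, and what each of them buys}. One might hope for a constant, because by Hall's theorem a single \emph{universal} set variable is enough (Section~\ref{section:qfbapa}).

Our \textbf{main contribution} answers this question up to a constant factor, for formulae that can replace the automaton under every $\qfbapa$ constraint. If the formula guesses a partition into $r\le m$ parts, then in the worst case
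\[
\Theta\big(r\,2^{m/r}\big)
\]
cardinalities are necessary and sufficient (Corollary~\ref{cor:main}). Here $t$ set variables correspond to $r=2^t$ parts. The two ends are determined exactly: apart from the length of the word, one needs $2^m-1$ cardinalities for $r=1$ and $m$ for $r\ge m$. The lower bounds hold for a deterministic automaton with $m$ states, and they place no restriction on the Boolean expressions or on the arithmetic that the formula uses.

The same method gives exponential lower bounds for $\qfbapa$ interpolants (Corollary~\ref{cor:interpolant}). It also shows that, for every $t$, existential formulae with $t+1$ set variables can be exponentially more succinct than those with $t$ (Theorem~\ref{thm:hierarchy}). Finally, the trade-off changes sharply if the formula may also accept words in which a fixed fraction $\varepsilon$ of the letters is wrong (Theorem~\ref{thm:approx}). Without set variables, $2^{\Omega(\sqrt m)}$ cardinalities are still needed in the worst case when $\varepsilon\le 1/6$. One variable brings the number down to $2^{O(\log^3 m)}$, and $\log\log m+O(1)$ variables bring it down to $O(m^2\log m)$. These last two bounds concern the number of cardinalities only, not the length of the formula.

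\textbf{Organisation of the paper.} Section~\ref{section:sfa} recalls symbolic automata. Section~\ref{section:spec} defines cardinality specifications and proves the upper bound. Section~\ref{section:lower} proves the matching lower bound. Section~\ref{section:qfbapa} turns to interpolants and to the hierarchy of set variables. Section~\ref{section:approx} treats approximate specifications, and Section~\ref{section:conclusion} concludes.

\section{Symbolic Finite Automata up to Permutation}
\label{section:sfa}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is taken to base two. An effective Boolean algebra is a family of unary predicates over a domain $\mathcal D$ that is closed under the Boolean connectives and has a decidable satisfiability problem.

\begin{definition}[\cite{dv}]
A symbolic finite automaton $M$ is a finite automaton whose transitions are labelled by predicates of an effective Boolean algebra. It accepts $d=d(1)\cdots d(n)\in\mathcal D^*$ if there is a path of length $n$ from the initial state to a final state whose $u$-th label holds of $d(u)$ for every $u\in[n]$.
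\end{definition}

We write $\perm(M)$ for the set of all permutations of accepted words, and $\psi_1,\ldots,\psi_m$ for the distinct guards of $M$. We fix a finite list of \emph{generators} $\phi_1,\ldots,\phi_k$ of which the guards are Boolean combinations. A word $d$ of length $n$ determines the sets
\[
\U=[n],\qquad S_i=\{u\in\U\mid \phi_i(d(u))\},\qquad L_i=\{u\in\U\mid\psi_i(d(u))\}.
\]
Each $L_i$ is a Boolean expression in $S_1,\ldots,S_k$.

Reading $M$ as an ordinary automaton over the $m$ letters $\psi_i$, we obtain its Parikh image $\parikh(M)\subseteq\N^m$. This set is defined by an existential Presburger formula $\rho$ of size polynomial in the size $|M|$ of the automaton \cite{ssmh}.

An \emph{assignment} for $d$ sends each position $u$ to an index $i$ with $u\in L_i$. Its \emph{quota} is the vector $\kappa\in\N^m$ that counts the positions sent to each index. The following observation underlies the partition argument of \cite{raya}.

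\begin{lemma}\label{lem:assignment}
A word is in $\perm(M)$ if and only if it has an assignment with quota in $\parikh(M)$.
\end{lemma}
\begin{proof}
An accepting path for a permutation of the word gives such an assignment. Conversely, take a path from the initial state to a final state that uses each $\psi_i$ exactly $\kappa_i$ times, and place the letters assigned to $i$ at the occurrences of $\psi_i$.
\end{proof}

\begin{example}\label{ex:cycle}
Predicates $\phi_1,\ldots,\phi_m$ are \emph{independent} if for every $\beta\subseteq[m]$ some letter satisfies exactly the $\phi_i$ with $i\in\beta$. The bits of an $m$-bit vector are independent, and so are the tests for divisibility by the first $m$ primes. We fix one such letter for each $\beta$ and call it $\beta$ as well.

Over independent predicates, let $C_m$ be the deterministic automaton with $m$ states for $(\phi_1\phi_2\cdots\phi_m)^*$. A word is in $\perm(C_m)$ if and only if it has an assignment that sends equally many positions to every index. For $m=2$, the words $\{1\}\,\{2\}$ and $\{1,2\}\,\emptyset$ agree on $|\U|$, $|S_1|$ and $|S_2|$, but only the first is in $\perm(C_2)$.
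\end{example}

\section{Cardinality Specifications for SFAs}
\label{section:spec}

A $\qfbapa$ formula is a quantifier-free Presburger formula in integer variables and in the cardinalities $|b|$ of Boolean expressions $b$ over subsets of a finite universe $\U$. An inclusion or equality between sets says that one such cardinality is zero. We study formulae of the form
\begin{equation}\label{eq:formula}
\exists T_1,\ldots,T_t.\; G(|\U|,|b_1|,\ldots,|b_p|),
\end{equation}
where the $b_l$ are Boolean expressions in $S_1,\ldots,S_k,T_1,\ldots,T_t$, and $G$ is a Presburger formula that may have integer quantifiers. We say that~(\ref{eq:formula}) has $t$ set variables and $p$ cardinalities. The length $|\U|$ is not counted. Choosing $T_1,\ldots,T_t$ amounts to choosing a partition of $\U$ into $2^t$ parts, which suggests a finer definition.

\begin{definition}
An \emph{$(r,p)$-specification} consists of Boolean expressions $b_1,\ldots,b_p$ in $S_1,\ldots,S_k,P_1,\ldots,P_r$ and an arbitrary set $G\subseteq\N^{p+1}$. It accepts a word if $\U$ has a partition into possibly empty parts $P_1,\ldots,P_r$ such that $(|\U|,|b_1|,\ldots,|b_p|)\in G$. It \emph{defines} the set of words that it accepts.
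\end{definition}

Formula~(\ref{eq:formula}) is a $(2^t,p)$-specification. Conversely, suppose that an $(r,p)$-specification defines $\perm(M)$. We may enlarge $G$ to the set of all tuples that arise from no partitioned word outside $\perm(M)$, and this set is Presburger definable by Lemma~\ref{lem:assignment}. We then obtain a formula~(\ref{eq:formula}) with $t=\lceil\log r\rceil$ by merging the surplus Venn regions of the $T_i$ into $P_r$.

Equisatisfiability with $M$ is not preserved when a constraint is added \cite[Section~6]{raya}. The next lemma identifies what is needed instead.

\begin{lemma}\label{lem:context}
A specification $H$ defines $\perm(M)$ if and only if, for every $\qfbapa$ formula $F(S_1,\ldots,S_k)$, some word accepted by $H$ satisfies $F$ exactly when some word accepted by $M$ does.
\end{lemma}
\begin{proof}
Satisfaction of $F$, acceptance by $H$ and membership in $\perm(M)$ depend only on the sizes of the Venn regions of $S_1,\ldots,S_k$. This gives one direction. For the other, let $F$ prescribe these sizes.
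\end{proof}

\begin{theorem}\label{thm:upper}
Let $M$ have $m$ guards, let $1\le r\le m$, and split $[m]$ into blocks $I_1,\ldots,I_r$ of sizes $\lfloor m/r\rfloor$ or $\lceil m/r\rceil$. Then $\perm(M)$ is defined by an $(r,p)$-specification with
\[
p=\sum_{j=1}^r\big(2^{|I_j|}-1\big).
\]
It can be written as an existential formula of size $|M|^{O(1)}\,2^{m/r}$ with $\lceil\log r\rceil$ set variables.
\end{theorem}

The partition chooses a block of guards for each position, and integer variables choose the guard within the block.

\begin{proof}
For each non-empty subset $\gamma$ of a block $I_j$, put
\[
b_\gamma=P_j\cap\bigcap_{i\in\gamma}L_i\cap\bigcap_{i\in I_j\setminus\gamma}L_i^c .
\]
These $p$ sets are pairwise disjoint. The specification asks for natural numbers $z_{\gamma,i}$, for $i\in\gamma$, such that
\[
\sum_\gamma|b_\gamma|=|\U|\;\land\;\bigwedge_\gamma|b_\gamma|=\sum_{i\in\gamma}z_{\gamma,i}\;\land\;\rho\Big(\sum_{\gamma\ni1}z_{\gamma,1},\ldots,\sum_{\gamma\ni m}z_{\gamma,m}\Big).
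\]
This has the stated size. We compare it with Lemma~\ref{lem:assignment}.

$\Rightarrow)$ Given an assignment with quota in $\parikh(M)$, let $P_j$ consist of the positions sent into $I_j$. Let $z_{\gamma,i}$ count the positions of $b_\gamma$ sent to $i$. All three conditions then hold.

$\Leftarrow)$ By the first condition, the sets $b_\gamma$ partition $\U$. By the second, we can send $z_{\gamma,i}$ positions of $b_\gamma$ to $i$ for each $i\in\gamma$. This is an assignment because $b_\gamma\subseteq L_i$, and its quota is in $\parikh(M)$ by the third condition.
\end{proof}

The sets $\gamma$ form the standard small family in which every subset of $[m]$ is a union of at most $r$ members \cite{fls,es}. By counting, any such family of size $p$ satisfies $\sum_{i\le r}\binom pi\ge2^m$. A specification need not come from a family of this kind. We show next that it obeys almost the same inequality.

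\section{Lower Bounds for Specifications of SFAs}
\label{section:lower}

\begin{theorem}\label{thm:lower}
If an $(r,p)$-specification defines $\perm(C_m)$, then
\[
\binom{p+r}{r}\ge 2^m\qquad\text{and}\qquad p\ge m .
\]
\end{theorem}

Since $G$ is arbitrary, the only thing we can use is that two partitioned words with the same tuple are treated alike. We first turn this into linear algebra.

Fix an $(r,p)$-specification and a finite set $X$ of letters. For $\beta\in X$ and $j\in[r]$, let $a_{\beta,j}\in\{0,1\}^p$ record which of $b_1,\ldots,b_p$ contain a position that carries $\beta$ and lies in $P_j$. If a partitioned word has $w_{\beta,j}$ such positions, its tuple is $\sum w_{\beta,j}\,(1,a_{\beta,j})$.

A \emph{relation} is a real vector $\delta$ with $\sum\delta_{\beta,j}\,(1,a_{\beta,j})=0$. A \emph{circuit} is a non-zero relation of minimal support. We use two standard facts. Every relation $\delta$ is a sum of circuits whose non-zero entries have the same signs as the corresponding entries of $\delta$ \cite{rock}. By Cramer's rule, every circuit has a positive multiple whose entries are integers of absolute value at most $(p+1)!$. We set
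\[
N=r\,(p+1)!\,.
\]
A function $f:X\to\R$ extends to words by $f(d)=\sum_u f(d(u))$.

\begin{lemma}\label{lem:dual}
Let $f:X\to\R$ and $Y\subseteq X$. Let $d\in X^*$ be an accepted word that contains every letter of $Y$ at least $N$ times and maximises $f$ among the accepted words in $X^*$ of its length. Then there is an affine function $\ell:\R^p\to\R$ such that
\[
\min_{j\in[r]}\ell(a_{\beta,j})\ge f(\beta)\quad\text{for all }\beta\in X,\qquad\text{with equality for }\beta\in Y .
\]
\end{lemma}
\begin{proof}
Let $w$ count the positions of an accepting partition of $d$. For each $\beta\in Y$, choose $j_\beta$ with $w_{\beta,j_\beta}\ge(p+1)!$, and call the pair $(\beta,j_\beta)$ \emph{heavy}. It suffices to solve the following linear system in the $p+1$ coefficients of $\ell$: $\ell(a_{\beta,j})\ge f(\beta)$ for all pairs, with equality for heavy pairs.

Suppose that the system has no solution. By Farkas' lemma there is a relation $\delta$ that is negative only at heavy pairs and satisfies $\sum\delta_{\beta,j}f(\beta)>0$. One of the circuits in its decomposition has the same two properties. We may therefore assume that $\delta$ is integral, with entries bounded by $(p+1)!$ in absolute value.

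Then $w+\delta$ is a vector of natural numbers, so it describes a partitioned word $d'\in X^*$. This partitioned word has the same tuple as that of $d$. Hence $d'$ is accepted and has the same length as $d$. But $f(d')>f(d)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ consist of the $2^m$ letters $\beta\subseteq[m]$ of Example~\ref{ex:cycle}, and let $Y=X\setminus\{\emptyset\}$. For $J\in X$, put $f_J(\beta)=1$ if $\beta\subseteq J$ and $f_J(\beta)=0$ otherwise.

A word $d\in\perm(C_m)\cap X^*$ has length $qm$ for some $q$, and has an assignment with $q$ positions for each index. A letter $\beta\subseteq J$ must be assigned into $J$, so $f_J(d)\le q|J|$.

We construct a word that attains this bound. Take $N$ copies of each $\beta\in Y$ and assign them to an index in $\beta$, chosen outside $J$ whenever $\beta\not\subseteq J$. Let $q$ be the largest number of positions that an index has received. Add letters $\{i\}$, assigned to $i$, until every index has $q$ positions. The resulting word $d_J$ is in $\perm(C_m)$. One of its letters is a subset of $J$ exactly when it is assigned into $J$, so $f_J(d_J)=q|J|$.

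Lemma~\ref{lem:dual} therefore gives an affine function $\ell_J$ for each $J$. Consider the matrix
\[
R(J,\beta)=\prod_{j=1}^r\ell_J(a_{\beta,j})\qquad(J,\beta\in X).
\]
If $\beta\subseteq J$, every factor is at least $1$. If $\beta\not\subseteq J$, then $\beta\in Y$ and some factor is $0$. So when $X$ is ordered by size, $R$ is triangular with non-zero diagonal, and its rank is $|X|=2^m$.

On the other hand, $R(J,\beta)$ is a homogeneous polynomial of degree $r$ in the $p+1$ coefficients of $\ell_J$, and this polynomial depends only on $\beta$. There are $\binom{p+r}{r}$ monomials of degree $r$ in $p+1$ variables, so the rank of $R$ is at most $\binom{p+r}{r}$. This proves the first inequality.

For the second, take the word with $N$ copies of each letter $\{i\}$ and an accepting partition of it. Choose $j_i$ such that $P_{j_i}$ contains at least $(p+1)!$ copies of $\{i\}$. If $p<m$, then the $m+1$ vectors $(1,a_{\emptyset,1})$ and $(1,a_{\{i\},j_i})$, for $i\in[m]$, are linearly dependent. They thus support an integral circuit with entries bounded by $(p+1)!$, and we choose its sign so that its entry at $(\emptyset,1)$ is non-negative. Adding this circuit gives an accepted word of length $mN$ over the letters $\emptyset,\{1\},\ldots,\{m\}$ in which the letter counts have changed. No such word is in $\perm(C_m)$, a contradiction.
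\end{proof}

Let $c(m,r)$ be the least $p$ such that $\perm(M)$ has an $(r,p)$-specification for every SFA $M$ with $m$ guards.

\begin{corollary}\label{cor:main}
We have $c(m,1)=2^m-1$, and $c(m,r)=m$ for $r\ge m$. For $1\le r\le m$,
\[
\tfrac17\,r\,2^{m/r}\;\le\;c(m,r)\;\le\;2\,r\,2^{m/r}.
\]
In particular, $t(m)$ set variables allow polynomially many cardinalities for all SFAs if and only if $t(m)\ge\log m-\log\log m-O(1)$. In that case the whole formula can be taken of polynomial size.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, since surplus parts can be merged. Theorem~\ref{thm:lower} matches them for $r=1$ and for $r\ge m$.

For the remaining lower bound, put $x=2^{m/r}\ge2$ and $z=3/(2x)\le3/4$. Theorem~\ref{thm:lower} and the binomial theorem give
\[
(3/2)^r(1-z)^p=2^mz^r(1-z)^p\le\binom{p+r}{r}z^r(1-z)^p\le1 .
\]
By convexity, $-\ln(1-z)\le\frac{4z}{3}\ln4=\frac2x\ln4$. Hence $p\ge rx\,\frac{\ln(3/2)}{2\ln4}>rx/7$.

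Finally, for $r=2^t\le m$, the number $r2^{m/r}$ is polynomial in $m$ exactly when $m/2^t=O(\log m)$. The claim on size follows from Theorem~\ref{thm:upper}, applied with $r=\min(2^t,m)$.
\end{proof}

The constraints in Lemma~\ref{lem:context} can be exponentially long. When $r$ is fixed, short constraints already expose a specification that is too small.

\begin{corollary}\label{cor:short}
Let $H$ be an $(r,p)$-specification over the generators of $C_m$, and suppose that $B=\binom{p+r}{r}<2^m$. There is a $\qfbapa$ formula $F$ of size polynomial in $B+p+r+m$, with constants in binary, such that exactly one of $H$ and $C_m$ accepts a word satisfying $F$.
\end{corollary}
\begin{proof}
Let $X$ consist of any $B+1$ letters $\beta\subseteq[m]$ together with all singletons. The proof of the first inequality of Theorem~\ref{thm:lower} works for this $X$, and uses only words in $X^*$ of length at most $m|X|N$. If $H$ agreed with $\perm(C_m)$ on these words, that proof would give $|X|\le B$. So they disagree on one of them. Let $F$ prescribe its length and the number of occurrences of each letter of $X$.
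\end{proof}

Independence of the guards is the only reason why set variables are needed at all.

\begin{corollary}
Let $\Phi$ be a family of predicates, and consider the SFAs with guards in $\Phi$. If $\Phi$ contains arbitrarily large independent subfamilies, then Corollary~\ref{cor:main} holds for this class. Otherwise $m^{O(1)}$ cardinalities suffice without any set variable.
\end{corollary}
\begin{proof}
In the first case the class contains $C_m$ for every $m$. Otherwise, for some $v$, no $v+1$ members of $\Phi$ are independent. By the Sauer--Shelah lemma \cite{sauer}, $m$ guards then have at most $\sum_{i\le v}\binom mi$ satisfiable Venn regions. Apply Theorem~\ref{thm:upper} with $r=1$ and omit the other regions.
\end{proof}

\section{Set Variables in Boolean Algebra with Presburger Arithmetic}
\label{section:qfbapa}

By Hall's theorem and Lemma~\ref{lem:assignment}, a word is in $\perm(M)$ if and only if
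\begin{equation}\label{eq:hall}
\exists\kappa.\;\rho(\kappa)\;\land\;\sum_{i=1}^m\kappa_i=|\U|\;\land\;\forall T.\;|T|\le\sum_{i\,:\,|T\cap L_i|>0}\kappa_i .
\end{equation}
So $m+1$ cardinalities suffice with one universal set variable, whereas one existential variable may require $\Omega(2^{m/2})$.

This gap affects interpolation. An \emph{interpolant} of an unsatisfiable conjunction $A\land B$ is a formula over the shared variables that follows from $A$ and contradicts $B$. For sets with cardinalities, interpolants exist by quantifier elimination \cite{kmz,rr}.

\begin{corollary}\label{cor:interpolant}
There are $\qfbapa$ formulae $A_m$ and $B_m$ of size polynomial in $m$, with $A_m\land B_m$ unsatisfiable, such that every interpolant without set quantifiers has at least $2^m-1$ cardinalities. Every interpolant of the form~(\ref{eq:formula}) with $2^t\le m$ has at least $\frac17\,2^t\,2^{m/2^t}$ cardinalities.
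\end{corollary}
\begin{proof}
Using integer variables $q_1,\ldots,q_m$, let
\begin{align*}
A_m&:\quad \bigcup_i P_i=\U\;\land\;\bigwedge_i\big(P_i\subseteq S_i\land m|P_i|=|\U|\big),\\
B_m&:\quad m\nmid|\U|\;\lor\;\Big(m|T|>\sum_iq_i\;\land\;\bigwedge_i\big(q_i\ge0\land(|T\cap S_i|=0\lor q_i\ge|\U|)\big)\Big).
\end{align*}
The shared variables are $S_1,\ldots,S_m$. Their interpretations in finite universes correspond to words over the letters $\beta\subseteq[m]$. In $A_m$, the sizes force the sets $P_i$ to be disjoint, so the projection of $A_m$ to the shared variables is $\perm(C_m)$. By~(\ref{eq:hall}), the projection of $B_m$ is its complement. Every interpolant therefore defines $\perm(C_m)$, and the lower bounds of Section~\ref{section:lower} apply.
\end{proof}

In Corollary~\ref{cor:main}, one more set variable replaces the worst-case number of cardinalities by roughly its square root. For general existential formulae, even one more \emph{part} can give an exponential saving.

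\begin{theorem}\label{thm:hierarchy}
For all $r\ge1$ and $h\ge2$ there is a language $W$ over $(r+1)h$ independent predicates with the following properties.
\begin{itemize}
\item It is defined by an $(r+1,r+h)$-specification, which can be written as a formula of size polynomial in $r+h$.
\item Every $(r,p)$-specification that defines it satisfies
\[
(p+2)^r\ge\frac{1}{r+1}\Big\lfloor\frac{2^{h-1}-1}{r}\Big\rfloor .
\]
\end{itemize}
In particular, for every fixed $t$, there are languages that have $O(h)$ cardinalities with $t+1$ set variables but need $2^{\Omega(h)}$ with $t$.
\end{theorem}
\begin{proof}
Put $K=2^{h-1}$. Reading each group of $h$ predicates in two's complement, we identify letters with the vectors $s=(s_0,\ldots,s_r)$ in $X=\{-K,\ldots,K-1\}^{r+1}$. Placing the letter $s$ in part $j\in\{0,\ldots,r\}$ \emph{costs} $s_j$. Let $W$ consist of the words whose positions can be split into $r+1$ parts of equal size at total cost at most $0$.

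To specify $W$, we count $r$ of the parts and, for each of the $h$ bits, the positions whose cost has that bit set. The total cost is a linear combination of these last $h$ cardinalities. This proves the first item.

Now let an $(r,p)$-specification define $W$. Put $\Lambda=\lfloor(K-1)/r\rfloor$, which we may assume to be positive. For $y$ in the grid $\Gamma=\{0,r,2r,\ldots,(\Lambda-1)r\}^{r+1}$, let $\bar y$ be the mean of its coordinates, and let
\[
f_y(s)=\min_{0\le j\le r}(s_j-y_j).
\]
Summing over a partition that witnesses $d\in W$ gives $f_y(d)\le-|d|\,\bar y$.

We construct a word that attains this bound. Take $N$ copies of every letter $s$, and place them in a part $j$ that attains the minimum in $f_y(s)$. Call a letter a \emph{filler} for $j$ if $s_j\in\{-1,0,1\}$ and all its other coordinates are $K-1$. For such a letter $j$ attains the minimum, because $s_j-y_j\le1\le K-1-y_i$ for all $i$. Add fillers of cost $\pm1$ until the total cost is $0$, and then fillers of cost $0$ until the parts have equal size. The resulting word $d$ is in $W$ and satisfies $f_y(d)=-|d|\,\bar y$.

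Lemma~\ref{lem:dual} with $Y=X$ gives an affine function $\ell_y$ such that $f_y(s)=\min_{l\in[r]}\ell_y(a_{s,l})$ for all $s$. For $0\le j\le r$, define the matrix
\[
R_j(y,s)=\prod_{l=1}^r\big(\ell_y(a_{s,l})+y_j-s_j\big)\qquad(y\in\Gamma,\ s\in X).
\]
Each factor is a matrix of rank at most $p+2$, since $y_j$ can be absorbed into the constant term of $\ell_y$. So $R_j$ has rank at most $(p+2)^r$. Moreover, $R_j(y,s)=0$ whenever $j$ attains the minimum in $f_y(s)$.

Let $v=(0,1,\ldots,r)$. For $y\in\Gamma$, the letter $s=y+v$ lies in $X$, and the differences $s_j-y_j$ take the $r+1$ values $0,\ldots,r$. The $r$ numbers $\ell_y(a_{s,l})$ miss one of these values. Hence $R_j(y,y+v)\ne0$ for some $j$. One and the same $j$ works for at least $\Lambda^{r+1}/(r+1)$ points of $\Gamma$, and at least $\Lambda/(r+1)$ of these points lie on a common line parallel to the $j$-th axis.

Let $y$ and $y'$ be two such points on the line with $y'_j<y_j$, and let $s=y'+v$. Then $s_j-y_j\le j-r\le0$, while $s_i-y_i=i\ge0$ for $i\ne j$. So $j$ attains the minimum in $f_y(s)$, and $R_j(y,y'+v)=0$. We have found a triangular submatrix of $R_j$ with non-zero diagonal and order at least $\Lambda/(r+1)$. This proves the second item. For the last claim, take $r=2^t$.
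\end{proof}

\section{Approximate Specifications for SFAs}
\label{section:approx}

The proof of Theorem~\ref{thm:lower} changes a tiny fraction of a long word. We now ask what happens if such changes are tolerated.

\begin{definition}
A specification \emph{$\varepsilon$-approximates} $M$ if it accepts every word of $\perm(M)$, and every word $d$ that it accepts can be turned into a word of $\perm(M)$ by replacing at most $\varepsilon|d|$ letters.
\end{definition}

For rational $\varepsilon$, the set $G$ can again be taken Presburger definable, by the argument of Section~\ref{section:spec}. We do not bound the length of its definition.

\begin{theorem}\label{thm:approx}
Let $m\ge2$ and $0<\varepsilon<1$.
\begin{enumerate}
\item Every SFA with $m$ guards is $\varepsilon$-approximated by a specification with $O(\varepsilon^{-2}\log m)$ parts and $O(\varepsilon^{-2}m^2\log m)$ cardinalities.
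\item It is also $\varepsilon$-approximated by a specification with two parts and $m^{O(\log m\,\log(m/\varepsilon))}$ cardinalities.
\item There is an SFA with $2m+2$ guards for which every $\frac16$-approximation with one part has $2^{\Omega(\sqrt m)}$ cardinalities.
\end{enumerate}
\end{theorem}

Both upper bounds certify a fractional assignment through its first two moments. For a position $u$, let $\xi(u)\in\{0,1\}^m$ list the truth values of the guards at $u$.

\begin{lemma}\label{lem:moments}
Fix $r$, $D$ and $\eta>0$. Suppose that every $d\in\perm(M)$, of length $n$, has an assignment with some quota $\kappa\in\parikh(M)$, a partition $P_1,\ldots,P_r$, and real polynomials $g_{j,i}(\xi)$ of degree at most $D$, with the following properties. On $\{0,1\}^m$, each $g_{j,i}$ is non-negative and vanishes when $\xi_i=0$. The numbers $z_{u,i}=g_{j,i}(\xi(u))$, where $u\in P_j$, satisfy
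\begin{equation}\label{eq:moments}
\sum_u\Big(1-\sum_iz_{u,i}\Big)^2\le\eta^2n,\qquad\sum_i\max\Big(0,\sum_uz_{u,i}-\kappa_i\Big)\le\eta n .
\end{equation}
Then $M$ is $2\eta$-approximated with $r$ parts and at most $r(m+1)^{2D}$ cardinalities.
\end{lemma}
\begin{proof}
Count $P_j\cap\bigcap_{i\in\gamma}L_i$ for all $j$ and all $\gamma\subseteq[m]$ with $|\gamma|\le2D$. Let $G$ consist of the tuples of the partitioned words in the hypothesis. Then every word of $\perm(M)$ is accepted.

Suppose that a partitioned word $d'$ has the same tuple as one of these words $d$. The tuple determines the sum, over each part, of every polynomial in $\xi$ of degree at most $2D$. So the polynomials and the quota of $d$, applied to $d'$, give a matrix $z$ that also satisfies~(\ref{eq:moments}).

Scale down to $1$ each row of $z$ whose sum exceeds $1$. By the Cauchy--Schwarz inequality, the total mass is then at least $(1-\eta)n$. Next scale down to $\kappa_i$ each column whose sum exceeds $\kappa_i$, which loses at most $\eta n$. By the integrality of maximum flows, at least $(1-2\eta)n$ positions of $d'$ can be assigned to guards that they satisfy without exceeding the quota. Replace the other letters so as to fill the quota. This is possible because $d$ contains a letter satisfying $\psi_i$ whenever $\kappa_i>0$. The resulting word is in $\perm(M)$ by Lemma~\ref{lem:assignment}.
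\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For the first two items, put $\eta=\varepsilon/2$. Fix a word of length $n$ with an assignment of quota $\kappa\in\parikh(M)$. We verify the hypothesis of Lemma~\ref{lem:moments}, and may assume $n\ge1$.

\emph{Item 1.} We use proportional allocation, as in \cite{azm}. For $y\in\R^m$ let
\[
E(y)=\sum_u\ln\Big(\sum_i\xi_i(u)\,e^{y_i}\Big)-\sum_i\kappa_iy_i .
\]
The assignment shows that $E\ge0$, and clearly $E(0)\le n\ln m$. Hence $E(y)+\eta n\|y\|_\infty$ has a minimiser $y$, which satisfies $\|y\|_\infty\le(\ln m)/\eta$. It also satisfies $\|\nabla E(y)\|_1\le\eta n$, since otherwise a small step in the direction $-\operatorname{sign}\nabla E(y)$ would lower the value. With $\alpha_i=e^{y_i}$ and $A(u)=\sum_i\alpha_i\xi_i(u)$, we obtain
\[
m^{-1/\eta}\le A(u)\le m^{1+1/\eta},\qquad\sum_i\Big|\sum_u\frac{\alpha_i\xi_i(u)}{A(u)}-\kappa_i\Big|\le\eta n .
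\]
Let $\tau_j=m^{-1/\eta}(1+\eta)^j$ and $r=\lceil(1+2/\eta)\ln m/\ln(1+\eta)\rceil=O(\varepsilon^{-2}\log m)$. Place $u$ in a part $j\in[r]$ with $\tau_{j-1}\le A(u)\le\tau_j$, and let $g_{j,i}=\alpha_i\xi_i/\tau_j$. Every row sum of $z$ lies in $[1-\eta,1]$, and $z_{u,i}\le\alpha_i\xi_i(u)/A(u)$. So~(\ref{eq:moments}) holds with $D=1$.

\emph{Item 2.} The quota $\kappa$ lies in the Minkowski sum, over all positions $u$, of the simplices spanned by the unit vectors $e_i$ with $\xi_i(u)=1$. A vertex of this sum maximises a linear function with distinct coefficients. It is therefore the quota obtained by sending each position to the first guard that it satisfies in some linear order on $[m]$. The sum has dimension less than $m$. By Carath\'eodory's theorem, $\kappa$ is a convex combination, with weights $\lambda_1,\ldots,\lambda_m$, of the quotas of $m$ such orders $\pi_1,\ldots,\pi_m$.

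We use the following result of \cite{abfr}. For every distribution on $\{0,1\}^m$ and every $0<\theta<1/2$, some real polynomial of degree $O(\log m\,\log(1/\theta))$ equals a given disjunction of variables with probability at least $1-\theta$. We apply it with $\theta=\eta^2/m^2$ to the distribution of $\xi(u)$ for a uniformly random position $u$. For each $l$ and $i$, we obtain a polynomial $q_{l,i}$ that computes the truth value of ``no guard before $i$ in $\pi_l$ holds'' at all but $\theta n$ positions.

Let $P_2$ consist of the positions where some $q_{l,i}$ is wrong, so that $|P_2|\le\eta^2n$, and let $P_1$ consist of the others. Put $g_{1,i}=\xi_i\sum_l\lambda_l\,q_{l,i}^2$ and $g_{2,i}=0$. The row sums of $z$ are $1$ on $P_1$ and $0$ on $P_2$, and the $i$-th column sum is at most $\kappa_i$. So~(\ref{eq:moments}) holds with $D=O(\log m\,\log(m/\varepsilon))$.

\emph{Item 3.} Add to the letters $\beta\subseteq[m]$ new letters $\#_0,\ldots,\#_m$, called markers, that satisfy no $\phi_i$ and have a guard each. Let $M$ be the automaton for
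\[
(\#_0\top+\#_1\phi_1+\cdots+\#_m\phi_m)^* .
\]
Fix $J\subseteq[m]$. Let $e_J(d)$ be the number of markers $\#_i$ with $i\in[m]\setminus J$, minus the number of letters $\beta\not\subseteq J$. Then $e_J\le0$ on $\perm(M)$, and replacing one letter changes $e_J$ by at most $2$.

Let a $(1,p)$-specification $\frac16$-approximate $M$. Let $\delta$ be an integral relation supported on the letters $\beta$, with positive and negative parts $\delta^+$ and $\delta^-$. Form a word $d$ with $\delta^-_\beta$ copies of each $\beta$, each copy preceded by a marker. The marker is $\#_i$ for some $i\in\beta\setminus J$ if there is such an $i$, and $\#_0$ otherwise. Since the entries of $\delta$ sum to zero, $|d|=\|\delta\|_1$. Moreover, $M$ accepts $d$ and $e_J(d)=0$.

Keep the markers and exchange the letters counted by $\delta^-$ for those counted by $\delta^+$. The new word $d'$ has the same tuple as $d$, so it is accepted. Therefore
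\[
\sum_{\beta\subseteq J}\delta_\beta=e_J(d')\le\tfrac13\|\delta\|_1 .
\]
By scaling and density, the inequality between the outer terms holds for all real relations supported on the letters $\beta$. By linear programming duality, there is an affine function $\ell_J$ with $|\ell_J(a_{\beta,1})-f_J(\beta)|\le\frac13$ for all $\beta$, where $f_J$ is as in the proof of Theorem~\ref{thm:lower}.

The matrix $(\ell_J(a_{\beta,1}))$ has rank at most $p+1$. After complementing $J$, the matrix $(f_J(\beta))$ is the disjointness matrix of the subsets of $[m]$. Every real matrix that is entrywise within $\frac13$ of the disjointness matrix has rank $2^{\Omega(\sqrt m)}$ \cite{razborov,sherstov}. Hence $p\ge2^{\Omega(\sqrt m)}$.
\end{proof}

\section{Conclusion}
\label{section:conclusion}

We have determined, up to a constant factor, how many cardinalities are needed in the worst case to specify a symbolic automaton with a given number of existential set variables. The case of no set variables proves Raya's remark. The general case shows that his $m$ partition variables can be reduced to $\log m-\log\log m-O(1)$, and no further, if the formula is to remain of polynomial size.

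The lower bounds combine two known tools. The passage from a small description to a matrix factorisation through Farkas' lemma is modelled on Yannakakis' work on linear programs \cite{yannakakis}. Here it yields an entrywise minimum of $r$ matrices of low rank. Bounding the rank of a matrix from its pattern of zeros, and expanding entrywise products into monomials, are standard in the study of nondeterministic rank \cite{dewolf,ghis}.

Several questions remain. Our bounds are tight in the number of guards, but an automaton with $n$ states may have $n^2$ or more guards, and we do not know the trade-off in terms of $n$. For approximate specifications with at least two parts we have no superpolynomial lower bound. In particular, we do not know whether a constant number of set variables allows polynomially many cardinalities there.

\begin{thebibliography}{99}

\bibitem{azm} S.~Agrawal, M.~Zadimoghaddam and V.~Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. In \emph{ICML}, 2018.

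\bibitem{abfr} J.~Aspnes, R.~Beigel, M.~Furst and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica} 14, 1994.

\bibitem{dv} L.~D'Antoni and M.~Veanes. Automata modulo theories. \emph{Communications of the ACM} 64(5), 2021.

\bibitem{es} D.~Ellis and B.~Sudakov. Generating all subsets of a finite set with disjoint unions. \emph{Journal of Combinatorial Theory, Series A} 118, 2011.

\bibitem{fls} Y.~Frein, B.~L\'ev\^eque and A.~Seb\H{o}. Generating all sets with bounded unions. \emph{Combinatorics, Probability and Computing} 17, 2008.

\bibitem{ghis} M.~G\"o\"os, N.~Harms, V.~Imbach and D.~Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.

\bibitem{hjl} M.~Hague, A.~Je\.{z} and A.~W.~Lin. Parikh's theorem made symbolic. In \emph{POPL}, 2024. Version with errata: arXiv:2311.03901.

\bibitem{kmz} D.~Kapur, R.~Majumdar and C.~G.~Zarba. Interpolation for data structures. In \emph{FSE}, 2006.

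\bibitem{knr} V.~Kun\v{c}ak, H.~H.~Nguyen and M.~Rinard. Deciding Boolean algebra with Presburger arithmetic. \emph{Journal of Automated Reasoning} 36, 2006.

\bibitem{kr} V.~Kun\v{c}ak and M.~Rinard. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. In \emph{CADE}, 2007.

\bibitem{raya} R.~Raya. The complexity of satisfiability checking for symbolic finite automata. arXiv preprint, July 2023.

\bibitem{rr} R.~Raya and C.~Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126, 2026.

\bibitem{razborov} A.~A.~Razborov. Quantum communication complexity of symmetric predicates. \emph{Izvestiya: Mathematics} 67, 2003.

\bibitem{rock} R.~T.~Rockafellar. The elementary vectors of a subspace of $\R^N$. In \emph{Combinatorial Mathematics and its Applications}, University of North Carolina Press, 1969.

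\bibitem{sauer} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13, 1972.

\bibitem{ssmh} H.~Seidl, T.~Schwentick, A.~Muscholl and P.~Habermehl. Counting in trees for free. In \emph{ICALP}, 2004.

\bibitem{sherstov} A.~A.~Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing} 40, 2011.

\bibitem{wpk} T.~Wies, R.~Piskac and V.~Kun\v{c}ak. Combining theories with shared set operations. In \emph{FroCoS}, 2009.

\bibitem{dewolf} R.~de~Wolf. Nondeterministic quantum query and communication complexities. \emph{SIAM Journal on Computing} 32, 2003.

\bibitem{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.

\end{thebibliography}

\end{document}
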